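# Quantum and Classical Query Complexity of Gibbs Sampling for Analytic Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olivucci et al. separated quantum from classical Gibbs sampling on the torus $\mathbb T^d$ for $s$-Gevrey potentials with $s>1$. Their hard instances are exactly flat outside a small patch, which is impossible for analytic potentials ($s=1$). We settle the analytic case at fixed total variation accuracy below $1/2$, for oracles returning the exact value and derivatives up to any finite order $k$. If the barrier amplitude $\alpha$ is large and the inverse radius of analyticity satisfies $R\gtrsim d^2\alpha^{1/d}\log(\alpha+k)$, the classical query complexity is $\Theta(\alpha)$ and the quantum one is $\Theta(\sqrt\alpha)$. For general parameters and an oracle for the unnormalized potential, the classical complexity and the square of the quantum complexity both equal $\min\{\alpha,(R/\log(2+R+k/d))^d\}$ up to a factor $C^d$, whenever this quantity exceeds $C^d$. The quantum lower bounds allow unlimited precision. They come from a hyperdeterminant identity that extends the polynomial method to analytic bumps covered by a faint random mask.

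## I. Introduction

Query lower bounds on continuous domains usually rest on instances that agree exactly on large open sets. This is how they are obtained for non-log-concave sampling [2, 3], quantum integration [4] and quantum convex optimization with derivative oracles [5]. It is also the mechanism behind the separation of Olivucci et al. [1]. For Gibbs states of barrier amplitude $\alpha$ with $s$-Gevrey potentials, $s>1$, they prove that classical sampling takes $\Omega(\alpha)$ queries. Their quantum sampler takes $\sqrt\alpha$ queries, up to logarithms and factors polynomial in the dimension and the inverse Gevrey radius.

That sampler also works for analytic potentials, but the lower bound does not, and [1] proves no quantum lower bound. The difficulty is real. One query of infinite order determines an analytic function. At finite order, rapidly decaying tails are no substitute for compact support, because the exact value and gradient of a Gaussian bump at any point reveal its center.

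Here we prove matching classical and quantum bounds for analytic potentials and oracles of every finite order $k$. For $k\le\alpha$, the complexities are $\Theta(\alpha)$ and $\Theta(\sqrt\alpha)$ at the radius obtained by putting $s=1$ in the formula of [1], with a suitable constant (Theorem 1). The separation therefore extends to $s=1$, and it is exactly quadratic. We also determine how both complexities depend on the dimension, barrier, radius and order, up to a factor $C^d$ (Theorem 2). The order enters only through a logarithm, and the separation is exponential in $d$ already at a radius independent of $d$.

The lower bounds add a faint random analytic function to a hidden bump. We show that the acceptance probability of a quantum algorithm, averaged over this mask, is close to a low-degree polynomial in the bits recording which bumps are present (Theorem 3). The polynomial method [6] then applies.

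The closest techniques are those of Childs [7] and Augustino et al. [8], who prove linear or nearly linear lower bounds for real matrix–vector queries. We use their principle that a measure is invisible to an algorithm if its Fourier transform vanishes on the frequencies the algorithm can produce. As in [7], we build such measures from determinants and Gaussians. Our additions are a generating function that assembles these measures into a polynomial on the Boolean cube, and a power of the determinant that frees the degree from any dependence on $k$. Over finite fields, analogous questions about polynomial extensions are treated in [9, 10], and our classical proof adapts a vanishing-polynomial argument of [9]. The count of vanishing orders follows the determinant method of [11]. Gaussian priors are a standard source of randomized lower bounds [12].

The upper bounds reduce sampling to maximum finding with exponential clocks, as in [13]. They use values of the potential, whereas the sampler of [1] needs only gradients.

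Section II states the results. Sections III and IV give the ingredients of the upper and lower bounds, and Section V combines them. The remaining proofs are in Appendices A and B.

## II. Statement of the Main Results

*Setting.* Let $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$. Integrals, volumes and densities on $\mathbb T^d$ refer to the uniform probability measure. We write $f=-\beta E$, so the Gibbs state is $p=e^f/\int e^f$. An accuracy $\varepsilon\in(0,\frac12)$ is fixed throughout. All constants, explicit or implicit, depend only on $\varepsilon$ unless stated otherwise.

*Instance class.* For $\rho>0$ put $R=1/\rho$ and
$$[f]_\rho=\sup_{a\in\mathbb N^d\setminus\{0\}}\ \sup_x\ \frac{|\partial^af(x)|\,\rho^{|a|}}{a!},\qquad |a|=\sum_ja_j .$$
We study
$$\mathscr W(\alpha,\rho)=\{p\propto e^f:\ [f]_\rho\le\tfrac12,\ \ \max f-\min f\le\log\alpha\}.$$
This is the class $\mathscr W^1(\alpha,\frac12,\rho)$ of [1]. It is contained in $\mathscr W^s(\alpha,\frac12,\rho)$ for every $s\ge1$.

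*Oracles.* Write $J^k_xf=(\partial^af(x))_{|a|\le k}$. The *potential oracle* returns $J_x^kf$ exactly. The *normalized oracle*, used in the lower bound of [1], returns $J^k_x\log p$. It is the special case $\int e^f=1$, so it is at least as helpful. Classical algorithms are randomized and adaptive.

A quantum algorithm may use a classical random seed. It acts on $L^2(\mathbb T^d,\mathfrak m;\mathcal K)$, for a $\sigma$-finite measure $\mathfrak m$ and a separable workspace $\mathcal K$ of its choice. A query acts on the fiber over $x$ by $U(x,J^k_xf)$. Here $U$ is any measurable unitary-valued map, and it may change from query to query. This covers binary oracles of any precision, phase oracles of any strength, exact shifts of continuous registers, and their inverses. Our upper bounds need only binary oracles.

Let $N_{\rm cl}$ and $N_{\rm q}$ be the least numbers of queries that yield a sample at total variation distance less than $\varepsilon$ from every $p\in\mathscr W(\alpha,\rho)$.

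*The main results.* The constants in the first theorem do not depend on the dimension.

**Theorem 1 (Quadratic separation).** *There is a constant $C$ such that for all $d\ge1$, $k\in\mathbb N$, $\alpha\ge C$ and*
$$R\ge C\,d^2\,\alpha^{1/d}\log(\alpha+k),\tag{1}$$
*with either oracle of order $k$,*
$$\alpha/C\le N_{\rm cl}\le C\alpha,\qquad \sqrt\alpha/C\le N_{\rm q}\le C\sqrt\alpha .$$

**Theorem 2 (General parameters).** *There is a constant $C$ with the following property. For $d\ge1$, $k\in\mathbb N$, $\alpha\ge1$ and $R>0$, put*
$$m=\min\Bigl\{\alpha^{1/d},\ \frac{R}{\log(2+R+k/d)}\Bigr\}.$$
*With the potential oracle of order $k$,*
$$N_{\rm cl}\le(C(1+m))^d,\qquad N_{\rm q}\le(C(1+m))^{d/2}.$$
*If $m\ge C$, then also*
$$N_{\rm cl}\ge(m/C)^d,\qquad N_{\rm q}\ge(m/C)^{d/2}.$$

**Remark 1 (Sharpness).** In fixed dimension, Theorem 2 determines both complexities up to constant factors once $m\ge C$. It shows that, for large $\alpha$, condition (1) is necessary for $N_{\rm cl}=\Omega(\alpha)$, up to a factor depending on $d$.

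**Remark 2 (Constant radius).** Fix $A>C^2$ and take $\alpha=A^d$, $R=3A\log A$ and $k\le d$. Then $m=A$, so $N_{\rm cl}\ge(A/C)^d$. The gradient-only sampler of [1] uses $A^{d/2}\,\mathrm{poly}(d)$ queries on this class. The gap is thus exponential in $d$ at constant $\rho$, whereas [1] takes $\rho=\Theta(d^{-1-2s})$.

## III. Upper Bounds for Gibbs Sampling on a Torus

### A. Sampling by maximum finding

Cut $\mathbb T^d$ into $M$ congruent cubes, called cells, and draw $T$ independent uniform points in each. Give each point $x$ an independent standard exponential variable $\chi_x$ and the *score* $f(x)-\log\chi_x$. The *winner* is the point of highest score.

**Lemma 1.** *Let $f$ be bounded and measurable. The law of the winner is within $\|p\|_\infty/(MT)$ of $p$ in total variation. For $\Lambda\ge0$, the expected number of other points scoring within $\Lambda$ of the winner is at most $e^\Lambda$.*

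### B. Three samplers

**Proposition 1.** *With the potential oracle, $N_{\rm cl}=O(\alpha)$ and $N_{\rm q}=O(\sqrt\alpha)$. Also $N_{\rm cl}=O(b^d)$ and $N_{\rm q}=O(b^{d/2})$ for some $b=O\bigl(1+R/\log(2+R+k/d)\bigr)$.*

The first sampler draws $O(\alpha)$ points. The second uses cells of side about $\rho\log R$, whose central values rule out almost all of them. The third uses cells of side about $\rho\log(k/d)$, across which a single answer can be continued analytically. Appendix A gives the proofs. Proposition 1 contains every upper bound in Theorems 1 and 2.

## IV. Lower Bounds for Gibbs Sampling on a Torus

Functions in this section are periodic, real on $\mathbb R^d$, and holomorphic near the tube $\{\zeta\in\mathbb C^d:|\operatorname{Im}\zeta_j|\le2\rho\text{ for all }j\}$. Let $\|\cdot\|$ be the supremum norm on that tube. Cauchy's estimate gives $[g]_\rho\le\|g\|/2$.

### A. Hide-and-seek behind a random mask

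We replace disjoint supports by approximate algebraic relations.

**Definition 1.** Let $K\ge2$ and let $n\ge1$ be an integer. A *$(K,n)$-system* consists of $M\le K$ bumps $h_i$ and as many cutoffs $u_i$ such that, for all $i,j\in[M]$,
$$\|h_i\|,\|u_i\|\le K,\qquad\int h_i\ge\frac1K,\qquad\|h_i(u_j-\mathbf 1_{i=j})\|\le K^{-14n}.$$

Put $\eta=K^{-n-4}$. For $\mathbf j=(j_1,\dots,j_n)\in[M]^n$, write $u_{\mathbf j}=u_{j_1}\cdots u_{j_n}$. Let $\mathsf I_{i\mathbf j}$ be $1$ if $\mathbf j=(i,\dots,i)$ and $0$ otherwise. Define numbers $c_{i\mathbf j}$ and functions $v_{i\mathbf j}$ by
$$h_iu_{\mathbf j}=(\mathsf I_{i\mathbf j}+c_{i\mathbf j})\,h_i+\eta\,v_{i\mathbf j},\qquad\int v_{i\mathbf j}=0.\tag{2}$$

The function $r=h_i(u_{\mathbf j}-\mathsf I_{i\mathbf j})$ has norm at most $nK^{n-1}K^{-14n}\le K^{-12n-1}$. When $\mathsf I_{i\mathbf j}=1$, this follows by factoring $u_i-1$ out of $u_i^n-1$. Hence $c_{i\mathbf j}=\int r/\int h_i$ has modulus at most $K^{-12n}$, and $\|r-c_{i\mathbf j}h_i\|\le K^{-10n}\le\eta^2$. Therefore
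$$|c_{i\mathbf j}|\le\eta,\qquad\|v_{i\mathbf j}\|\le\eta.\tag{3}$$

For a standard Gaussian vector $\gamma=(\gamma_{i\mathbf j})$ and $z\in\{0,1\}^M$, define the *mask* and the *masked instance*
$$G_\gamma=\sum_{i,\mathbf j}\gamma_{i\mathbf j}v_{i\mathbf j},\qquad F_{z,\gamma}=1+\sum_iz_ih_i+G_\gamma .$$
We have $\int G_\gamma=0$ and $\mathbb E\|G_\gamma\|\le M^{n+1}\eta\le K^{-3}$. By Markov's inequality,
$$\mathbb P\bigl(\|G_\gamma\|>K^{-2}\bigr)\le1/K.\tag{4}$$

In the next three statements, fix a $(K,n)$-system and an integer $\ell\ge1$ with $n\ell>2k$. Let $D=\binom{d+\ell-1}{d}$ be the number of multi-indices with $|a|<\ell$. In particular, $D=1$ if $\ell=1$.

**Theorem 3 (Polynomial method for masked instances).** *Let a quantum algorithm make $q$ queries of order $k$ to $F_{z,\gamma}$, and let $A(z,\gamma)$ be the probability of a given output event. There is a real polynomial $P$ of degree at most $4qD$ such that*
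$$|P(z)-\mathbb E_\gamma A(z,\gamma)|\le1/K\qquad\text{for all }z\in\{0,1\}^M.$$

**Theorem 4 (Classical hide-and-seek).** *Let $\Omega_1,\dots,\Omega_M\subset\mathbb T^d$ be disjoint. Let $i$ be uniform in $[M]$, and let $e_i$ be the $i$-th unit vector. A classical algorithm making $q$ queries of order $k$ to $F_{e_i,\gamma}$ outputs a point of $\Omega_i$ with probability at most $(qD+1)/M+1/K$.*

The idea of Theorem 3 is clearest when $k=0$ and $n=1$. The Fourier frequencies of $A$ are combinations $\lambda$ of $2q$ point evaluations, so the matrix $\lambda(h_iu_j)$ has rank at most $2q$. Multiply its $i$-th row by $z_i(e^{\mathrm i\lambda(h_i)}-1)/\lambda(h_i)$ and add the identity. The determinant then has degree at most $2q$ in $z$. The mask suppresses the off-diagonal entries. What remains is close to $\prod_ie^{\mathrm iz_i\lambda(h_i)}$, the Fourier multiplier that adds $\sum_iz_ih_i$ to the instance. The proofs are in Appendix B.

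**Corollary 1.** *Let $\tau=(1-2\varepsilon)/8$, $K\ge1/\tau$ and $M\ge2$, and let $\Omega_1,\dots,\Omega_M$ be disjoint. Suppose that each $F_{e_i,\gamma}$ with $\|G_\gamma\|\le K^{-2}$ encodes an instance $p\in\mathscr W(\alpha,\rho)$ with $p(\Omega_i)\ge1-\tau$. Suppose also that the oracle answer at $x$ is a fixed measurable function of $J^k_xF_{e_i,\gamma}$. Then*
$$N_{\rm cl}\ge\frac{M/2-1}{D},\qquad N_{\rm q}\ge\frac{\sqrt{\tau M}}{12D}.$$

*Proof.* Extend the fixed function arbitrarily, so that a sampler can be run on every $F_{z,\gamma}$. By (4), on $z=e_i$ its output lies in $\Omega_i$ with probability at least $1-\tau-\varepsilon-1/K\ge\frac12+2\tau$. Theorem 4 gives the classical bound.

For the quantum bound, split $[M]$ into two parts, each of size at least $M/3$. Apply Theorem 3 to the event that the output lies in some $\Omega_i$ from the first part. Then $P(e_i)\ge\frac12+\tau$ on the first part, $P(e_i)\le\frac12-\tau$ on the second, and $-\frac12\le P\le\frac32$ on the Boolean cube.

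On one of the parts, $P(e_i)-P(0)$ has constant sign and modulus at least $\tau$. Let $N$ be its size. Set the other variables to zero and symmetrize. The result is a univariate polynomial $Q$ of degree at most $4qD$ with $|Q(1)-Q(0)|\ge\tau$.

Nisan and Szegedy [16] show that if $b_1\le Q\le b_2$ on $\{0,\dots,N\}$ and $|Q'|\ge c$ somewhere on $[0,N]$, then $\deg Q\ge\sqrt{cN/(c+b_2-b_1)}$. Hence $4qD\ge\sqrt{\tau M}/3$. ∎

### B. The hard instances: analytic bumps

Definition 1 requires errors exponentially small in $n$. A function analytic in a strip can decay doubly exponentially, so this costs only a factor logarithmic in $n$ in the radius.

**Proposition 2.** *Let $Q_1,\dots,Q_M\subset\mathbb T^d$ be translates of a box, at pairwise $\ell^1$-distance at least $\nu$. Let $1\le B\le d$, suppose that $L:=\nu R/d\ge120$, and put*
$$\delta=2\exp\Bigl(B-\frac B8e^{L/120}\Bigr).$$
*There are disjoint sets $\Omega_i\supset Q_i$ and functions $\phi_i,u_i$, with the $\phi_i$ translates of one another, such that:*

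1. *$0\le\phi_i\le1$ on $\mathbb T^d$, with $\phi_i\ge1-\delta$ on $Q_i$ and $\phi_i\le\delta$ outside $\Omega_i$;*
2. *$\|\phi_i\|,\|u_i\|\le2e^{B/2}$ and $\|\phi_i(u_j-\mathbf 1_{i=j})\|\le3e^{B/2}\delta$;*
3. *$[\phi_i]_\rho\le80/(dL)$.*

The proof is in Appendix B.3.

## V. Quantum–Classical Separation

By Proposition 1, only the lower bounds remain. The masked instance will be an unnormalized density in Theorem 1, and the function $f$ itself in Theorem 2.

### A. Proof of Theorem 1

*Step 1 (geometry).* Let $M$ be the largest power of two not exceeding $\tau\alpha/48$. Halving the coordinates in cyclic order tiles $\mathbb T^d$ by $M$ translates of a box with sides at least $\pi\alpha^{-1/d}$. Put $\nu=\alpha^{-1/d}/d$ and remove $\nu/2$ from both ends of every side. The resulting boxes $Q_i$ are at distance at least $\nu$ from one another. Each has volume at least $(1-\frac1{\pi d})^d/M\ge1/(2M)$. Apply Proposition 2 with $B=1$. By (1), $L\ge C\log(\alpha+k)$.

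*Step 2 (the system).* Take
$$\ell=D=1,\quad n=2k+1,\quad K=\alpha^5,\quad\theta=\log\alpha-1,\quad h_i=e^{\theta\phi_i}-1.$$
For large $C$,
$$\log(1/\delta)\ge\tfrac18(\alpha+k)^{C/120}-2\ge150(\alpha+k)^2\ge15n\log K .$$
Thus $\delta\le K^{-15n}$, and in particular $\theta\delta\le1$. On the tube $|\phi_i|\le4$, so $|h_i|\le\theta e^{4\theta}|\phi_i|\le K|\phi_i|/5$. Hence $\|h_i\|\le K$ and $\|h_i(u_j-\mathbf 1_{i=j})\|\le K\delta\le K^{-14n}$. Also $\int h_i\ge(\alpha e^{-2}-1)/(2M)\ge1$. We therefore have a $(K,n)$-system.

*Step 3 (class membership).* Suppose $\|G_\gamma\|\le K^{-2}$. Let $F=F_{e_i,\gamma}=e^{\theta\phi_i}+G_\gamma$ and $p=F/\int F$. On $\mathbb T^d$ we have $0.9\le F\le\alpha/e+0.1$, so the barrier amplitude is at most $\alpha$. Write
$$\log F=\theta\phi_i+\log\bigl(1+G_\gamma e^{-\theta\phi_i}\bigr).$$
The first term has seminorm at most $80\theta/(dL)\le\frac14$. Since $\|G_\gamma e^{-\theta\phi_i}\|\le\alpha^{-6}$, Cauchy's estimate gives the same bound for the second. Hence $p\in\mathscr W(\alpha,\rho)$.

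*Step 4 (conclusion).* We have $F\ge\alpha/8$ on $Q_i$ and $F\le3$ outside $\Omega_i$. Therefore $1-p(\Omega_i)\le48M/\alpha\le\tau$. The integral $\int F=1+\int h_1$ depends on neither $i$ nor $\gamma$, so $J_x^k\log p$ is a fixed function of $J^k_xF$. Since $M>\tau\alpha/96$, Corollary 1 gives both lower bounds for the normalized oracle. They follow for the potential oracle too. ∎

### B. Proof of Theorem 2

Choose a large constant $C_1$, and then $C$ much larger than $C_1$. Assume $m\ge C$, which implies $m\le R$. Write $Y=2+R+k/d$.

*Step 1 (geometry).* Put $w=2\pi C_1/m$ and $\nu=dw$. Choose a maximal set of points at pairwise $\ell^1$-distance at least $2dw$, and center a cube $Q_i$ of side $w$ at each. These cubes are at distance at least $\nu$ from one another and have volume $(C_1/m)^d$.

By maximality, the $\ell^1$-balls of radius $2dw$ around the centers cover the torus. Each has volume at most $(4dw/2\pi)^d/d!\le(4eC_1/m)^d$. Hence
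$$\bigl(m/(4eC_1)\bigr)^d\le M\le m^d.$$
Apply Proposition 2 with $B=d$. Here $L=wR\ge2\pi C_1\log Y$.

*Step 2 (the system).* Take
$$\ell=d,\quad n=\lfloor2k/d\rfloor+1,\quad K=m^{2d},\quad\theta=d\log m-1,\quad h_i=\theta\phi_i .$$
Then $D\le4^d$ and $n\log m\le2Y^2$. For large $C_1$,
$$\log(1/\delta)\ge d\bigl(\tfrac18e^{L/120}-2\bigr)\ge60\,dY^2\ge15n\log K.$$
Also $3\theta e^{d/2}\le K$ and $\int h_i\ge\theta(1-\delta)(C_1/m)^d\ge1/K$. By part 2 of Proposition 2, this is a $(K,n)$-system.

*Step 3 (conclusion).* Suppose $\|G_\gamma\|\le K^{-2}$ and let $f=F_{e_i,\gamma}$. Then
$$\max f-\min f\le\theta+2K^{-2}\le\log\alpha,\qquad[f]_\rho\le\frac{80\log m}{L}+K^{-2}\le\frac12 .$$
Moreover $f\ge\theta$ on $Q_i$ and $f\le2$ outside $\Omega_i$. Therefore
$$1-p(\Omega_i)\le e^{2-\theta}(m/C_1)^d=e^3C_1^{-d}\le\tau.$$
Corollary 1 gives $N_{\rm cl}\ge(M/2-1)4^{-d}\ge(m/C)^d$ and $N_{\rm q}\ge\sqrt{\tau M}\,4^{-d}/12\ge(m/C)^{d/2}$. ∎

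## Appendix A: Details of the Upper Bounds

### 1. Proof of Lemma 1

Condition on the points. The clocks $\chi_x/p(x)$ are independent exponentials with rates $p(x)$, and the winner has the smallest clock. So $x$ wins with probability $p(x)/\Sigma$, where $\Sigma$ is the sum of the rates.

Unconditionally, the sum of the rates other than $p(x)$ is independent of $x$ and has mean at most $MT$. By Jensen's inequality, the winner lies in a set $\Omega$ with probability at least
$$\sum_x\frac{\mathbb E[\mathbf 1_\Omega(x)p(x)]}{\|p\|_\infty+MT}=\frac{MT}{\|p\|_\infty+MT}\,p(\Omega).$$
This proves the first claim.

Given the points, the winner and its clock $t$, memorylessness shows that another point $x$ has clock at most $e^\Lambda t$ with probability at most $p(x)e^\Lambda t$. Given the points, $t$ has mean $1/\Sigma$. Summing over $x$ proves the second claim. ∎

### 2. Proof of Proposition 1

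We use generalized maximum finding [15, Appendix C], which extends [14]. Suppose a quantum circuit outputs its largest possible value with probability at least $\pi_0$. Then $O(\pi_0^{-1/2})$ calls to the circuit and its inverse find that output with probability at least $1-\varepsilon/4$.

The samplers below only compare finitely many quantities containing independent summands of bounded density. Rounding the oracle answers finely enough therefore changes no comparison, except with probability $\varepsilon/8$, uniformly in $f$. Each sampler has at most three other sources of error, each at most $\varepsilon/4$.

*The bound in $\alpha$.* Since $\|p\|_\infty\le\alpha$, take $M=1$ and $T=\lceil4\alpha/\varepsilon\rceil$. Finding the winner costs $T$ classical or $O(\sqrt T)$ quantum queries.

For the other bound we may assume that $R$ exceeds a large constant, because increasing $R$ enlarges the class. Note that $|\partial_jf|\le R/2$.

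*Case $k/d\le R^2$.* On the cube of half-side $\rho$ around a maximizer, $f\ge\max f-d/2$. Hence $\|p\|_\infty\le(6R)^d$. Take
$$b=\lceil8\pi R/\log R\rceil,\qquad M=b^d,\qquad T=\lceil4(\log R)^d/\varepsilon\rceil .$$
The error in Lemma 1 is then at most $\varepsilon/4$.

Define the *rough score* of a cell as the value of $f$ at its center plus the largest $-\log\chi_x$ in the cell. It costs one query and is within $(d\log R)/16$ of the best score in the cell. Call another cell a *rival* if its rough score is at least that of the winner's cell. A rival contains a point scoring within $(d\log R)/8$ of the winner.

By Lemma 1 and Markov's inequality, there are at most $H=4R^{d/8}/\varepsilon$ rivals, except with probability $\varepsilon/4$. For large $R$ we have $(H+1)T^2\le M/2$ in every dimension.

The classical sampler queries all centers, and then all points in the $\lfloor H\rfloor+1$ cells of highest rough score. This finds the winner with at most $2M$ queries.

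The quantum sampler uses the following trial:

1. Draw $T^2$ cells independently and uniformly.
2. Find the one of highest rough score, with success probability at least $\frac12$, using $O(T)$ queries.
3. Query its $T$ points and output the best one with its score.

The probability that the winner's cell is drawn exactly once and no rival is drawn is at least
$$\frac{T^2}M\Bigl(1-\frac{H+1}M\Bigr)^{T^2-1}\ge\frac{T^2}{2M}.$$
So the trial outputs the winner with probability at least $T^2/(4M)$. Run it coherently inside maximum finding. The total cost is $O(\sqrt M/T)\cdot O(T)=O(\sqrt M)$.

*Case $y:=k/d>R^2$.* The Taylor series extend $f$ holomorphically to $|\operatorname{Im}\zeta_j|<\rho/2$, where $|f(\zeta)-f(\operatorname{Re}\zeta)|\le2^d$. Take $b=\lceil2\pi^2R/\log y\rceil$ and $M=b^d$. For a cell with center $x_0$, define
$$g(\omega)=f\Bigl(x_0+\frac{2\rho}\pi\operatorname{artanh}\omega\Bigr)-f(x_0),$$
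with $\operatorname{artanh}$ applied coordinatewise. This function is holomorphic on the unit polydisc and bounded there by $2^d+2dR$. Its Taylor polynomial of degree $k$ is determined by $J^k_{x_0}f$.

Points of the cell correspond to $\max_j|\omega_j|\le\tanh(\frac14\log y)\le r:=1-y^{-1/2}$. At such points, Cauchy's estimate on complex lines bounds the homogeneous part of $g$ of degree $j$ by $(2^d+2dR)r^j$. The truncation error is therefore at most
$$(2^d+2dR)\frac{r^{k+1}}{1-r}\le(2^d+2d\sqrt y)\sqrt y\,e^{-d\sqrt y}\le\frac\varepsilon{10},$$
because $\sqrt y>R$ is large.

One query thus gives an approximation $\hat f$ on the whole cell. The Gibbs state of $\hat f$ is within $\varepsilon/5$ of $p$. Apply Lemma 1 to $\hat f$ with $T=\lceil8\alpha/\varepsilon\rceil$. The best score of a cell now costs one query, so the winner is found with $M$ classical or $O(\sqrt M)$ quantum queries.

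In both cases $b=O(1+R/\log(2+R+k/d))$. ∎

## Appendix B: Details of the Lower Bounds

### 1. Proof of the polynomial method for masked instances

An *$r$-point functional* is a real linear combination of derivatives of order at most $k$, evaluated at $r$ or fewer points. We extend $F_{t,\gamma}$ and $A(t,\gamma)$ to all $t\in\mathbb R^M$ by the same formulas.

**Lemma B.1.** *Let $\mu$ be a finite complex measure in the variables $(t,\gamma)$. If $\int e^{\mathrm i\lambda(F_{t,\gamma})}d\mu=0$ for every $2q$-point functional $\lambda$, then $\int A\,d\mu=0$.*

*Proof.* For any $x_1,\dots,x_{2q}$, the image of $\mu$ under $(t,\gamma)\mapsto(J^k_{x_l}F_{t,\gamma})_{l\le2q}$ has zero Fourier transform, so it is zero. Every bounded measurable function of these answers therefore integrates to zero against $\mu$.

By Fubini's theorem we may fix the seed. Choose an orthonormal basis $\psi_1,\psi_2,\dots$ of the algorithm's Hilbert space. Before and after each query, insert the projection onto the first $N$ basis vectors. The resulting probabilities $A_N\in[0,1]$ converge pointwise to $A$.

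Each $A_N$ is a finite linear combination of products of $2q$ factors of the form
$$\int\bigl\langle\psi_b(x),U(x,J^k_xF_{t,\gamma})\psi_{b'}(x)\bigr\rangle\,d\mathfrak m(x)$$
or their conjugates. The integrand is bounded by the integrable function $|\psi_b(x)|\,|\psi_{b'}(x)|$. Fubini's theorem gives $\int A_N\,d\mu=0$, and dominated convergence finishes the proof. ∎

For an array $\mathsf T=(\mathsf T_{i\mathbf j})$ and $S\subseteq[M]$, define Cayley's combinatorial hyperdeterminant
$$\operatorname{Det}_S\mathsf T=\sum_{\pi_1,\dots,\pi_n\in\operatorname{Sym}(S)}\ \prod_{l=1}^n\operatorname{sgn}\pi_l\ \prod_{i\in S}\mathsf T_{i,(\pi_1(i),\dots,\pi_n(i))},$$
with $\operatorname{Det}_\varnothing=1$. It is linear in each row $i$. A row taken from $\mathsf I$ forces every $\pi_l$ to fix $i$. Hence
$$\operatorname{Det}_{[M]}(\mathsf I_{i\mathbf j}+z_i\mathsf T_{i\mathbf j})=\sum_Sz^S\operatorname{Det}_S\mathsf T,\qquad z^S=\prod_{i\in S}z_i.\tag{5}$$

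**Lemma B.2.** *If $\lambda$ is an $r$-point functional and $|S|>2rD$, then $\operatorname{Det}_S\bigl(\lambda(h_iu_{\mathbf j})\bigr)=0$.*

*Proof.* Introduce a variable $x_i\in\mathbb T^d$ for each $i\in S$, and let $V=\det[u_j(x_i)]_{i,j\in S}$. Expanding $V^n$ shows that the hyperdeterminant is obtained by applying $\lambda$ in every variable to $V^n\prod_ih_i(x_i)$. This involves derivatives of total order at most $k|S|$, taken where each $x_i$ is one of the $r$ points of $\lambda$.

At such a configuration, a derivative of $V$ equals $\det[\partial^{a_i}u_j(x_i)]$. It vanishes unless the pairs $(x_i,a_i)$ are distinct. At most $rD$ distinct pairs have $|a_i|<\ell$. A nonzero derivative therefore has total order at least $\ell(|S|-rD)>\ell|S|/2$. Consequently $V^n$ vanishes to order greater than $n\ell|S|/2>k|S|$. ∎

*Proof of Theorem 3.*

*Step 1 (the measures).* Write $\hat\mu(y,\omega)=\int e^{\mathrm i(y\cdot t+\omega\cdot\gamma)}d\mu(t,\gamma)$. The variables of *row $i$* are $t_i$ and $(\gamma_{i\mathbf j})_{\mathbf j}$. Define
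$$\Gamma_i=\exp\Bigl(-\frac12\sum_{\mathbf j}\omega_{i\mathbf j}^2\Bigr),\qquad\Gamma=\prod_i\Gamma_i,\qquad b(y_i)=\frac{e^{\mathrm iy_i}-1}{y_i}=\mathrm i\int_0^1e^{\mathrm isy_i}ds,$$
$$\mathsf T_{i\mathbf j}=(\mathsf I_{i\mathbf j}+c_{i\mathbf j})\,y_i+\eta\,\omega_{i\mathbf j}.$$
Then
$$b(y_i)\mathsf T_{i\mathbf j}=\mathsf I_{i\mathbf j}(e^{\mathrm iy_i}-1)+\mathsf E_{i\mathbf j},\qquad\mathsf E_{i\mathbf j}=c_{i\mathbf j}(e^{\mathrm iy_i}-1)+\eta\,b(y_i)\,\omega_{i\mathbf j}.$$

The functions $e^{\mathrm iy_i}-1$, $b(y_i)$ and $\omega_{i\mathbf j}\Gamma_i$ are Fourier transforms of measures of total variation norm $2$, $1$ and $\sqrt{2/\pi}$, respectively. By (3), $\Gamma_i\mathsf E_{i\mathbf j}$ is the transform of a measure of norm at most $3\eta$ in the variables of row $i$. Different rows have disjoint variables. So there are finite complex measures $\mu_S$ with
$$\hat\mu_S=\Gamma\,\operatorname{Det}_S\bigl(b(y_i)\mathsf T_{i\mathbf j}\bigr)=\Gamma\prod_{i\in S}b(y_i)\,\operatorname{Det}_S\mathsf T .$$

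*Step 2 (degree).* Let $\lambda$ be a $2q$-point functional, and put $y_i=\lambda(h_i)$ and $\omega_{i\mathbf j}=\lambda(v_{i\mathbf j})$. Then
$$\int e^{\mathrm i\lambda(F_{t,\gamma})}d\mu_S=e^{\mathrm i\lambda(1)}\hat\mu_S(y,\omega),$$
and (2) gives $\mathsf T_{i\mathbf j}=\lambda(h_iu_{\mathbf j})$. If $|S|>4qD$, this integral vanishes by Lemma B.2, so $\int A\,d\mu_S=0$ by Lemma B.1. Therefore
$$P(z)=\operatorname{Re}\sum_Sz^S\int A\,d\mu_S$$
has degree at most $4qD$.

*Step 3 (accuracy).* For Boolean $z$, identity (5) gives
$$\sum_Sz^S\hat\mu_S=\Gamma\,\operatorname{Det}_{[M]}\bigl(\mathsf I_{i\mathbf j}e^{\mathrm iz_iy_i}+z_i\mathsf E_{i\mathbf j}\bigr).$$
Expand the right side. In each row, a nonzero term takes either the factor $\Gamma_ie^{\mathrm iz_iy_i}$ or one of the $M^n$ factors $z_i\Gamma_i\mathsf E_{i\mathbf j}$. These choices determine the term. The first factor is the transform of a probability measure.

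Taking the first factor in every row gives the transform of the law of $(z,\gamma)$. The other terms are transforms of product measures whose norms sum to at most
$$(1+3\eta M^n)^M-1\le e^{3K^{-3}}-1\le1/K.$$
Since $0\le A\le1$, the theorem follows. ∎

### 2. Proof of the classical hide-and-seek bound

Say that a finite set $X$ *exposes* $i$ if no vector $\mathbf w$ with $|\mathbf w|_2\le1/K$ satisfies
$$J_x^kG_{\mathbf w}=J^k_xh_i\qquad\text{for all }x\in X.\tag{6}$$
Every superset of such a set also exposes $i$.

*Step 1 ($q$ points expose at most $qD$ indices).* Let $|X|\le q$. The vectors $(J_x^{\ell-1}u_j)_{x\in X}$, $j\in[M]$, span a space of dimension at most $qD$. Among them choose a basis of maximal volume, indexed by $S$. By Cramer's rule, the other vectors have coordinates of modulus at most $1$ in this basis.

For $i\notin S$, we obtain a function $\tilde u=u_i-\sum_{j\in S}\vartheta_ju_j$, with $|\vartheta_j|\le1$, whose derivatives of order less than $\ell$ vanish on $X$. Since $n\ell>k$, we have $J^k_x(h_i\tilde u^n)=0$ on $X$.

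Write $\tilde u^n=\sum_{\mathbf j}s_{\mathbf j}u_{\mathbf j}$, where $|s_{\mathbf j}|\le1$ and $s_{(i,\dots,i)}=1$. By (2),
$$h_i\tilde u^n=\Bigl(1+\sum_{\mathbf j}s_{\mathbf j}c_{i\mathbf j}\Bigr)h_i+\eta\sum_{\mathbf j}s_{\mathbf j}v_{i\mathbf j}.$$
The coefficient of $h_i$ is at least $1-M^n\eta\ge\frac12$. Dividing by it solves (6) with $|\mathbf w|_2\le2\eta M^n\le1/K$. So only indices in $S$ can be exposed.

*Step 2 (comparison with the null run).* Fix the seed and an index $i$. Halt the algorithm, without answering, as soon as the points it has requested expose $i$. We compare the halted runs on $z=0$ and $z=e_i$.

After $t$ answered queries, let $V_t$ be the orthogonal complement of the space of vectors $\mathbf w$ for which $J^k_xG_{\mathbf w}=0$ at all queried points. Let $\Pi_t$ be the projection onto $V_t$. Let $\mathbf w_t\in V_t$ be the shortest solution of (6) at those points. Then $V_{t-1}\subseteq V_t$ and $\mathbf w_{t-1}=\Pi_{t-1}\mathbf w_t$. Both $V_t$ and $\mathbf w_t$ are determined before the $t$-th answer.

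The first $t$ answers are those of $1+G_{\mathbf y_t}$, and they determine $\mathbf y_t\in V_t$. Here $\mathbf y_t=\Pi_t\gamma$ when $z=0$, and $\mathbf y_t=\Pi_t\gamma+\mathbf w_t$ when $z=e_i$.

By induction, given the earlier answers, the component of $\gamma$ orthogonal to $V_{t-1}$ is still standard Gaussian. So $\mathbf y_t-\mathbf y_{t-1}$ is conditionally Gaussian with identity covariance on $V_t\cap V_{t-1}^\perp$. Its mean is $0$ in the first run and $\mathbf w_t-\mathbf w_{t-1}$ in the second.

The increments of $\mathbf w_t$ are orthogonal, and $|\mathbf w_t|_2\le1/K$ until halting. By the chain rule, the relative entropy between the halted transcripts is
$$\frac12\,\mathbb E\sum_t|\mathbf w_t-\mathbf w_{t-1}|_2^2\le\frac1{2K^2}.$$
Pinsker's inequality bounds their total variation distance by $1/K$.

*Step 3 (averaging).* Apply Step 2 to the event that the run is halted or outputs a point of $\Omega_i$. For the unhalted algorithm this gives
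$$\mathbb P_{e_i}(\text{output}\in\Omega_i)\le\mathbb P_0(\text{the queries expose }i)+\mathbb P_0(\text{output}\in\Omega_i)+1/K .$$
The run on $z=0$ does not depend on $i$. Summed over $i$, the first term on the right is at most $qD$ and the second is at most $1$. This proves Theorem 4. ∎

### 3. Construction of the analytic bumps

**Lemma B.3.** *Let $B\ge1$ and $0<\kappa\le1/20$, and put $\delta=2\exp(B-\frac B8e^{1/(20\kappa)})$. There is a function $\Phi$, holomorphic on $|\operatorname{Im}t|<\pi\kappa/2$, with $0\le\Phi\le1$ on $\mathbb R$ and the following properties whenever $\sigma=\operatorname{Im}t/\kappa\in[-1,1]$:*
$$|\Phi(t)|\le2e^{B\sigma^2/2},\qquad|\Phi'(t)|\le20e^{B\sigma^2/2},$$
$$|\Phi(t)-1|\le\delta\ \text{ if }\operatorname{Re}t\le0.05,\qquad|\Phi(t)|\le\delta\ \text{ if }\operatorname{Re}t\ge0.25 .$$

*Proof.* Let
$$Z(B)=\int_{\mathbb R}e^{-B(\cosh x-1)}dx=\int_{\mathbb R}\frac{2e^{-2Bv^2}}{\sqrt{1+v^2}}\,dv,$$
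where $v=\sinh(x/2)$. Rescaling $v$ by $2$ shows that $Z(B/4)\le2Z(B)$. Define the kernel
$$H(t)=\frac{e^{-B(\cosh(t/\kappa)-1)}}{\kappa Z(B)}.$$
By Cauchy's theorem, it integrates to $1$ on every horizontal line in the strip. For $|\sigma|\le1$ we have $\cos\sigma\ge1-\sigma^2/2\ge\frac12$, so
$$|H(x+\mathrm i\sigma\kappa)|\le\frac{e^{B\sigma^2/2}\,e^{-B(\cosh(x/\kappa)-1)/2}}{\kappa Z(B)} .$$
The integral of this bound over $\mathbb R$ is at most $2e^{B\sigma^2/2}$. Its integral over $|x|\ge0.05$ is at most
$$e^{B/2}\,e^{-B(\cosh(1/(20\kappa))-1)/4}\,\frac{Z(B/4)}{Z(B)}\le\delta .$$
Let $\Phi_0$ equal $1$ up to $0.1$, equal $0$ from $0.2$ on, and be linear in between. The two integral bounds give all the claims for $\Phi=\Phi_0*H$. ∎

*Proof of Proposition 2.* Let $t_i^0(x)=\operatorname{dist}_{\ell^1}(x,Q_i)/\nu$. For $i\ne j$ we have $t^0_i+t^0_j\ge1$, so the sets $\Omega_i=\{t_i^0<0.3\}$ are disjoint.

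Each $t_i^0$ is a sum of $d$ periodic functions of one variable, each with Lipschitz constant at most $1/\nu$. Convolve these with the centered Gaussian density of standard deviation $2\rho$, and call the sum $t_i$. It is entire, and on $\mathbb R^d$ it is within $2d\rho/\nu$ of $t_i^0$.

On horizontal lines within $2\rho$ of the real axis, the Gaussian has $L^1$ norm at most $e^{1/2}<2$. Hence on the tube
$$|\partial_jt_i|\le\frac2\nu,\qquad|t_i(\zeta)-t^0_i(\operatorname{Re}\zeta)|\le\frac{6d\rho}\nu=\frac6L=:\kappa\le\frac1{20}.$$
Take $\Phi$ from Lemma B.3, whose $\delta$ now agrees with that of the proposition. Set
$$\phi_i=\Phi(t_i),\qquad u_i=\Phi(t_i-0.35).$$
Part 1 and the bounds on $\|\phi_i\|$ and $\|u_i\|$ follow at once.

For the product bound in part 2, distinguish two cases. If $\operatorname{Re}\zeta\notin\Omega_i$, then $|\phi_i(\zeta)|\le\delta$. If $\operatorname{Re}\zeta\in\Omega_i$, then $\operatorname{Re}t_i(\zeta)\le0.35$ and $\operatorname{Re}t_j(\zeta)\ge0.65$ for $j\ne i$, so $|u_j(\zeta)-\mathbf 1_{i=j}|\le\delta$ for every $j$. In both cases the other factor is at most $3e^{B/2}$.

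For part 3, fix a real point $x$, a multi-index $a\ne0$ and a coordinate $j$ with $a_j\ge1$. Let only the coordinates in the support of $a$ vary, over discs of radius $2\rho$. On this polydisc,
$$|\operatorname{Im}t_i|\le\frac{4\rho\min\{|a|,d\}}\nu\le\kappa\min\{1,|a|/d\}.$$
Since $B\le d$, this gives $B\sigma^2\le|a|$, and so $|\partial_j\phi_i|\le40e^{|a|/2}/\nu$ there. Cauchy's estimate, applied to $\partial_j\phi_i$, yields
$$\frac{|\partial^a\phi_i(x)|\,\rho^{|a|}}{a!}\le\frac{80\rho}\nu\Bigl(\frac{\sqrt e}2\Bigr)^{|a|}\le\frac{80}{dL}.\qquad∎$$
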